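# The Lyapunov exponent of generic products of random 2×2 matrices beyond the continuum limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comtet, Luck, Texier and Tourigny expressed the Lyapunov exponent of a product of random matrices in $\mathrm{SL}(2,\mathbb R)$, to leading order in their distance $\varepsilon$ from the identity, by a hypergeometric function of three means and six covariances. We determine how accurate this formula can be made when the disorder has an exponential moment and the diffusion coefficient has four distinct complex zeros. The higher moments of the disorder only renormalise the nine parameters, and they do so by rational operations. The same function then gives the exponent to all orders and, after optimal truncation, to within $\exp(-c/\varepsilon)$. This accuracy cannot be improved in general. For a one-parameter family of laws with at most ten atoms, at each small $\varepsilon$ and for most values of the parameter, no holomorphic function bounded by one on the disc of radius $2\varepsilon$ approximates the exponent on $[0,\varepsilon]$ better than $\exp(-B/\varepsilon)$. As an application, we show that at the band centre of the Anderson model with a symmetric potential, every weak-disorder coefficient is a rational polynomial in the moments and in $\Gamma(3/4)^2/\Gamma(1/4)^2$.

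**Keywords:** Random matrices · Lyapunov exponent · Normal forms · Divergent series · Anderson localisation

## 1 Introduction

The Lyapunov exponent of a product of random $2\times2$ matrices is known exactly only for a few special laws. Near the identity much more can be said. Comtet, Luck, Texier and Tourigny [1] found that its leading term is a universal function of nine parameters, and evaluated that function in terms of Gauss's ${}_2F_1$. The passage to the limit was made rigorous for one of their Bessel cases by Comets, Giacomin and Greenblatt [2].

Less is known about the corrections. Expansions to all orders were obtained at the anomalies of the Anderson model by Bovier and Klein [3] and Campanino and Klein [4], and for general group actions by Sadel and Schulz-Baldes [5]. In these works each order requires a further inversion of a differential operator, so one might expect new transcendental functions at each step. The remainder in [5] has no explicit dependence on the order. Tourigny [6] has recently discussed, for one example, the issues that arise beyond the continuum limit.

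We show that in the general case of [1], where a certain quartic has distinct zeros, no new function is needed at any order. We also find the scale at which analytic formulae fail.

### 1.1 Contents of the paper

The rest of this introduction states the results and outlines the method. Sec. 2 collects the basic tools. Sec. 3 constructs a normal form for the transfer operator, and Sec. 4 turns it into an error bound. Sec. 5 proves the matching lower bound. Sec. 6 treats the band centre of the Anderson model and an example with double zeros. Sec. 7 is a summary.

### 1.2 The continuum regime

Fix real traceless matrices $X_1,\dots,X_d$. Let $\Pi_n=M_n\cdots M_1$ be a product of independent copies of
$$
M=\exp(t_1X_1)\cdots\exp(t_dX_d),\qquad t=\varepsilon^2\mu+\varepsilon\,\xi .\tag{1.1}
$$
Here $\mu\in\mathbb R^d$, and $\xi$ is a centred random vector with covariance $D$. We assume throughout that $\mathbb E\exp(a|\xi|)<\infty$ for some $a>0$. The Iwasawa decomposition used in [1] is the case
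$$
X_1=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad X_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad X_3=\begin{pmatrix}0&1\\0&0\end{pmatrix}.\tag{1.2}
$$

For $v\in\mathbb R^2\setminus\{0\}$ put $\zeta=v_1+\mathrm iv_2$ and $\ell(v)=\ln\zeta$. The logarithm is followed continuously along the subgroups in (1.1). With $v$ uniform on the unit circle, the complex characteristic exponent is
$$
\Omega(\varepsilon)=\lim_{n\to\infty}\frac1n\,\mathbb E\,[\ell(\Pi_nv)-\ell(v)].\tag{1.3}
$$
Its real part is the Lyapunov exponent $\gamma(\varepsilon)$, because the average of $\ln|\Pi_nv|$ over $v$ is $\ln\|\Pi_n\|+O(1)$. Its imaginary part is the mean rotation per step.

The diffusion coefficient of the direction of $v$ is the non-negative quartic form
$$
Q(v)=\sum_{i,j}D_{ij}\det(v,X_iv)\det(v,X_jv).
$$
Except in Sec. 6.2, we work in the general case of [1]:

**(H)** $Q$ has four distinct zeros on the complex projective line.

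None of these zeros is real, since a real zero of a non-negative form is multiple.

The limiting diffusion is described by a point $L\in\mathbb R^9$, which lists the three means and six covariances of its Iwasawa parameters. We write $\omega$ for the scaling function, that is, the characteristic exponent of the diffusion as a function of these nine numbers. In [1, Sec. 7] it is expressed through
$$
x\,\frac{{}_2F_1'(1-a_3,a_1;a_1+a_2;x)}{{}_2F_1(1-a_3,a_1;a_1+a_2;x)},
$$
where $x$ is a cross ratio of the zeros of $Q$ and the $a_i$ are algebraic in the parameters. Sec. 2.2 gives the definition of $\omega$ used in our proofs.

### 1.3 The renormalised formula

Let $\mathbb K$ be the field generated by the entries of the $X_i$, of $\mu$ and of $D$.

**Theorem 1.** *Assume* (H). *There are $\Lambda_1,\Lambda_2,\ldots\in\mathbb R^9$ and a constant $A$ with the following properties.*

*(a) The coordinates of $\Lambda_n$ are polynomials over $\mathbb K$ in the moments of $\xi$ of orders $3,\dots,n+2$. These polynomials depend only on the $X_i$, $\mu$ and $D$. Moreover $|\Lambda_n|\le(An)^n$.*

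*(b) For each $N\ge1$, the function*
$$
\Omega_N(\varepsilon)=\varepsilon^2\,\omega(L+\varepsilon\Lambda_1+\dots+\varepsilon^N\Lambda_N)
$$
*is holomorphic and bounded by $1$ for $|\varepsilon|\le1/(AN)$. For $0\le\varepsilon\le1/(AN)$,*
$$
\boxed{\;|\Omega(\varepsilon)-\Omega_N(\varepsilon)|\le(AN\varepsilon)^{N+3}.\;}\tag{1.4}
$$
*The law of $\xi$ enters $A$ only through $D$, $a$ and a bound on $\mathbb E\exp(a|\xi|)$.*

Part (a) is essential, since any nearby value could be fitted by adjusting nine parameters freely. Here the adjustment is rational, so all the transcendental content of the expansion lies in $\omega$.

Taking $N=\lfloor1/(3A\varepsilon)\rfloor$ gives an error of at most $\exp(-c/\varepsilon)$, with $c=1/(3A)$. The theorem also gives an asymptotic expansion $\gamma(\varepsilon)\sim\sum_k\gamma_k\varepsilon^k$.

### 1.4 The lower bound

We now allow any analytic formula, which may be chosen afresh for each law and each scale. Set
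$$
\mathcal E(\varepsilon)=\inf_F\ \sup_{0\le s\le\varepsilon}|\gamma(s)-F(s)|,
$$
where $F$ runs over all holomorphic functions bounded by $1$ on the disc $|s|<2\varepsilon$. With $N$ as above, one such function is
$$
F_\varepsilon(s)=\tfrac12\Big(\Omega_N(s)+\overline{\Omega_N(\bar s)}\Big).\tag{1.5}
$$
Hence $\mathcal E(\varepsilon)\le\exp(-c/\varepsilon)$ for small $\varepsilon$.

Our example uses (1.2) with $\mu=0$ and $\xi_3=0$. The variables $\xi_1,\xi_2$ are independent and symmetric, with $|\xi_2|=1$ and
$$
\mathbb P(\xi_1=0)=\frac{3\tau}4,\qquad\mathbb P(|\xi_1|=1)=1-\tau,\qquad\mathbb P(|\xi_1|=2)=\frac\tau4.\tag{1.6}
$$
For every $\tau\in[0,1]$ both variances equal $1$ and $Q(y,1)=y^4+6y^2+1$, so (H) holds.

**Theorem 2.** *(a) Consider the family* (1.6). *For every $\delta>0$ there is a constant $B$ such that, for each sufficiently small $\varepsilon$,*
$$
\boxed{\;\exp(-B/\varepsilon)\le\mathcal E(\varepsilon)\le\exp(-c/\varepsilon)\;}\tag{1.7}
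$$
*for all $\tau$ outside a set of measure at most $\delta$, which may depend on $\varepsilon$.*

*(b) For almost every $\tau$ we have $\limsup_k|\gamma_k|^{1/k}/k>0$, and* (1.7) *holds for some $B$ along a sequence $\varepsilon\to0$.*

*(c) In the decomposition* (1.2), *the following holds for almost every $(\mu,D)$ with $D$ positive definite. Let $\nu_0,\nu_1$ be centred laws with covariance $D$ and an exponential moment. Suppose that they give different values to $\mathbb E\xi_1^4$, and equal values to every other moment of order at most four. Then* (b) *holds for the family $(1-\tau)\nu_0+\tau\nu_1$.*

For the laws in (b) and (c), no convergent renormalisation can therefore make the formula exact.

### 1.5 Outline of the method

The transfer operator is a series in the enveloping algebra of $\mathfrak{sl}_2$. Multiplying it on either side by a series with constant term $1$ does not change the expansion of $\Omega$. Under (H), such multiplications remove every term of degree greater than two, because $Q$ and its derivative have no common zero. What remains has the same form as the generator of the limiting diffusion.

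Several ingredients are borrowed. The use of representations of $\mathfrak{sl}_2$ follows [1, 6, 7], and telescoping an approximate solution of a Poisson equation is the method of [5]. The iteration and its optimal truncation are modelled on Birkhoff normal forms. Weak backward error analysis [8] is related, but produces operators of increasing order. The idea of proving divergence through polynomial dependence on a parameter is due to Ilyashenko and Pérez-Marco [9].

## 2 Basic tools

### 2.1 The algebra of generators

Identify a traceless matrix $X$ with the vector field $(X\Phi)(v)=\frac{\mathrm d}{\mathrm dt}\Phi(\exp(tX)v)|_{t=0}$. The complex span of these fields has the basis
$$
e=-\bar\zeta\,\partial_\zeta,\qquad f=\zeta\,\partial_{\bar\zeta},\qquad h=\tfrac12(\bar\zeta\,\partial_{\bar\zeta}-\zeta\,\partial_\zeta),
$$
with $[h,e]=e$, $[h,f]=-f$ and $[f,e]=2h$. In (1.2), $X_1=-2\mathrm ih$ and $X_2=f-e$.

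Let $z=\bar\zeta/\zeta$, and let $\mathcal O$ be the space of functions of $z$ that are holomorphic near the closed unit disc. On $\mathcal O$ we have $e=z^2\partial_z$, $h=z\partial_z$ and $f=\partial_z$, while
$$
e\ell=-z,\qquad h\ell=-\tfrac12,\qquad f\ell=0.
$$
The Casimir element $C=2h^2-ef-fe$ annihilates $\mathcal O$, and $C\ell=1$.

Let $\mathcal A$ be the enveloping algebra modulo the relations $Ce=Cf=Ch=0$. It acts on $\mathbb C\ell\oplus\mathcal O$. The ideal $\mathcal A^+$ of elements without constant term maps this space into $\mathcal O$ and annihilates constants. Complex conjugation is the antilinear automorphism $(e,f,h)\mapsto(-f,-e,-h)$, and its fixed elements are called real.

By the Poincaré–Birkhoff–Witt theorem, $\mathcal A$ has a basis consisting of $C$ and the monomials $e^kh^j$ and $f^kh^j$. Let $\mathcal A_m$ be the span of the basis elements of degree $m$, where $C$ has degree two. Let $|\cdot|$ be the norm on $\mathcal A_m$ that makes them orthonormal.

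The space $\mathcal Q=\mathcal A_1\oplus\mathcal A_2$ has dimension nine. Formal expansion of the transfer operator $\Phi\mapsto\mathbb E\,\Phi(M\,\cdot)$ gives
$$
\mathbb E\,[\exp(t_dX_d)\cdots\exp(t_1X_1)]=1+\varepsilon^2P,\qquad P=L+\sum_{k\ge1}\varepsilon^kP_k,\tag{2.1}
$$
where $P_k\in\mathcal A^+$ has degree at most $k+2$, and
$$
L=\sum_i\mu_iX_i+\frac12\sum_iD_{ii}X_i^2+\sum_{i<j}D_{ij}X_jX_i .
$$
For the matrices (1.2), this formula is a linear bijection between pairs $(\mu,D)$ with $D$ symmetric and real elements of $\mathcal Q$. We use it to identify those elements with $\mathbb R^9$.

### 2.2 The scaling function

An element of $\mathcal Q$ acts on $\mathcal O$ as $q(z)\partial_z^2+q_1(z)\partial_z$, with $\deg q\le4$. Call it *admissible* if it is real and $q(z)/z^2<0$ on $|z|=1$. It is then a non-degenerate diffusion generator on that circle. By the argument principle, $q$ has exactly two zeros in the unit disc.

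Admissible elements form a convex cone. For the operator $L$ in (2.1) we have $q/z^2=-2Q(v)/|v|^4$, so (H) makes it admissible.

Let $\mathcal W_r$ be the space of power series with finite norm $\|\varphi\|_r=\sum|\varphi_n|r^n$.

**Lemma 1.** *Let $L$ be admissible. There are $\rho>1$ and a complex neighbourhood of $L$ in $\mathcal Q$ such that, for $\Lambda$ in this neighbourhood and $1\le r\le\rho$, the map*
$$
\{\varphi:\varphi(0)=0,\ h^2\varphi\in\mathcal W_r\}\oplus\mathbb C\longrightarrow\mathcal W_r,\qquad(\varphi,\lambda)\longmapsto\Lambda\varphi-\lambda
$$
*is invertible, with uniformly bounded inverse.*

*Proof.* Choose $\rho$ so that $q$ has no zero in $1\le|z|\le\rho$, and first take $\Lambda=L$. The map $\varphi\mapsto\varphi''$ has index $1$, and multiplication by $q$ has index $-2$. The first-order term is compact, and the summand $\mathbb C$ adds $1$. The total index is therefore zero.

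Suppose $L\varphi=\lambda$. Evaluating at the extrema of $\operatorname{Re}\varphi$ and $\operatorname{Im}\varphi$ on the unit circle gives $\lambda=0$. The strong maximum principle then makes $\varphi$ constant, hence zero. So the map is invertible.

After the substitution $z\mapsto rz$, all the maps act between fixed spaces and depend continuously in norm on $(\Lambda,r)$. Compactness of $[1,\rho]$ completes the proof. ∎

There are thus a unique number $\omega(\Lambda)$ and a unique $\Phi_\Lambda=\ell+\varphi$, with $\varphi\in\mathcal O$ and $\varphi(0)=0$, such that
$$
\boxed{\;\Lambda\Phi_\Lambda=\omega(\Lambda).\;}\tag{2.2}
$$
Both depend holomorphically on $\Lambda$. When $\Lambda$ generates a diffusion on the group, Itô's formula and the boundedness of $\varphi$ show that $\omega(\Lambda)$ is its characteristic exponent. This is the quantity evaluated in [1].

### 2.3 Formal series

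Let $P=L+O(\varepsilon)$ be any formal series over $\mathcal A^+$, with $L$ admissible. Applying Lemma 1 order by order gives a unique scalar series $\widehat\omega(P)$ for which
$$
P\Phi=\widehat\omega(P)
$$
has a solution $\Phi\in\ell+\mathcal O[[\varepsilon]]$. The same holds with several formal variables. If the coefficients of $P$ lie in $\mathcal Q$, then $\widehat\omega(P)$ is obtained by substituting $P$ in the Taylor series of $\omega$.

For $U,W\in1+\varepsilon\mathcal A^+[[\varepsilon]]$ we have
$$
PU=WP'\quad\Longrightarrow\quad\widehat\omega(P)=\widehat\omega(P').\tag{2.3}
$$
Indeed, $W$ fixes constants. So if $\Phi'$ solves the equation for $P'$, then $U\Phi'$ solves it for $P$, with the same right-hand side.

### 2.4 An elliptic family

For $b>1$, the element $L_b=e^2+f^2-2bh^2+C$ is admissible. We shall also need its formal perturbation $L_b+\eta h^4$. By uniqueness, $\Phi-\ell$ is even in $z$. Write
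$$
\Phi=\ell-\sum_{k\ge1}c_k\frac{z^{2k}}{2k},\qquad c_0=1.
$$
Comparing coefficients gives $\widehat\omega=1-c_1$ and
$$
4bk\,c_k=(2k-1)c_{k-1}+(2k+1)c_{k+1}+8\eta k^3c_k\qquad(k\ge1).\tag{2.4}
$$

At $\eta=0$ this is Legendre's recurrence. Its exponentially decaying solution is $c_k=\mathsf Q_{k-1/2}(b)/\mathsf Q_{-1/2}(b)$, where $\mathsf Q_\nu$ is the Legendre function of the second kind. Put $g(b)=\mathsf Q_{1/2}(b)/\mathsf Q_{-1/2}(b)$. The identities of [10, §§14.5, 14.10] give
$$
g=b-(b+1)\frac{\mathbf E}{\mathbf K},\qquad 2(b^2-1)g'=-(g^2-2bg+1),\tag{2.5}
$$
where the complete elliptic integrals have squared modulus $2/(b+1)$.

Changing the sign of $e^2+f^2$ replaces $c_k$ by $(-1)^kc_k$ and leaves $\omega$ unchanged. Hence, for $a_2>a_1>0$,
$$
\omega\big(a_0C\pm a_1(e^2+f^2)-2a_2h^2\big)=a_0-a_1\,g(a_2/a_1).\tag{2.6}
$$
This agrees with [1, Sec. 6.2].

## 3 A normal form for the transfer operator

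### 3.1 Norms

For $a=\sum a_m$ with $a_m\in\mathcal A_m$, and a number $K\ge2$ to be fixed below, put
$$
\|a\|=\sum_mK^mm!\,|a_m|,\qquad\|a\|_*=\sum_m(m+1)^2\|a_m\|.
$$
In this section $c$ denotes constants independent of $K$ and $m$. Constants denoted $A$ may depend on $K$. Both may change from line to line.

The commutation relations give
$$
\begin{aligned}
h\cdot e^kh^j&=e^k(h+k)h^j,& e^kh^j\cdot e&=e^{k+1}(h+1)^j&&(k\ge0),\\
f\cdot e^kh^j&=e^{k-1}(h+k-1)(h+k)h^j,\quad& e^kh^j\cdot f&=e^{k-1}h(h-1)^{j+1}&&(k\ge1).
\end{aligned}
$$
The second line has an extra term $-C/2$ when $(k,j)=(1,0)$. The remaining products are immediate or follow from the automorphism $(e,f,h)\mapsto(f,e,-h)$.

Distinct monomials of $\mathcal A_m$ have distinct weights under $\operatorname{ad}h$, so their products with a given generator involve distinct monomials. Thus, for $a\in\mathcal A_m$ and $X\in\{e,f,h\}$, the component of degree $m+1-i$ of $Xa$ or $aX$ has $|\cdot|$-norm at most $2|a|\,(m+1)!/(m+1-i)!$. Equivalently,
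$$
\|(Xa)_{m+1-i}\|,\ \|(aX)_{m+1-i}\|\le2(m+1)K^{1-i}\|a\|.
$$
Summing over $i$, or applying this bound twice, we obtain
$$
\|Xa\|,\ \|aX\|\le4K(m+1)\|a\|,\tag{3.1}
$$
$$
\|(La)_{m+2-i}\|,\ \|(aL)_{m+2-i}\|\le c\,(i+1)(m+2)^2K^{2-i}\|a\|.\tag{3.2}
$$
By (3.1), $\|a\Lambda\|\le A\|a\|_*\|\Lambda\|$ for all $a\in\mathcal A$ and $\Lambda\in\mathcal Q$.

If $K$ is large enough then, uniformly for $\Lambda$ near $L$,
$$
\sup_{|z|\le1}|a\Phi_\Lambda|\le\|a\|\qquad(a\in\mathcal A^+).\tag{3.3}
$$
To see this, apply a monomial of degree $m$ to $\Phi_\Lambda$. The first generator produces a function bounded on $|z|\le\rho$. By Cauchy's inequality, each further generator costs a factor $cm$ if the radius is reduced by $(\rho-1)/m$. The result is at most $(cm)^m\le(3c)^mm!$ on the unit disc. Since $\dim\mathcal A_m\le2m+2$, (3.3) follows.

### 3.2 Removing the terms of high degree

**Lemma 2.** *Assume* (H), *and let $p\in\mathcal A_m$ with $m\ge3$. There are $u\in\mathcal A_{m-1}$ and $w\in\mathcal A_{m-2}$, with no component along $C$, such that*
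$$
\deg\big(p-[L,u]-wL\big)<m,\qquad|u|\le c|p|/m,\qquad|w|\le c|p|.
$$

*Proof.* An element $a\in\mathcal A_m$ acts on $\mathcal O$ as $\tilde a(z)\partial_z^m$ plus terms of lower order. The monomials of $\mathcal A_m$ correspond to $\tilde a=1,z,\dots,z^{2m}$. On their span, therefore, $a\mapsto\tilde a$ is an isometry onto the polynomials of degree at most $2m$, equipped with the $L^2$ norm of the unit circle. We have to solve
$$
\tilde p=J+q\tilde w,\qquad J=2q\tilde u'-(m-1)q'\tilde u.\tag{3.4}
$$

Set $z=y/x$, and regard $q,\tilde u,\tilde p$ as binary forms of degrees $4,2m-2,2m$. By Euler's identity, $J=\frac12(q_x\tilde u_y-q_y\tilde u_x)$, which is a form of degree $2m$.

Represent the four zeros of $q$ by
$$
\pi_1=(1,z_1),\quad\pi_2=(1,z_2),\quad\pi_3=(z_3,1),\quad\pi_4=(z_4,1),
$$
where all $|z_i|<1$, $z_1\ne z_2$ and $z_3\ne z_4$. At $\pi_i=(x_i,y_i)$, Euler's identity gives $(q_x,q_y)=\lambda_i(y_i,-x_i)$. Here $\lambda_i\ne0$ because the zero is simple. It follows that $J(\pi_i)=(m-1)\lambda_i\tilde u(\pi_i)$. So $q$ divides $\tilde p-J$ exactly when
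$$
\tilde u(\pi_i)=\frac{\tilde p(\pi_i)}{(m-1)\lambda_i}\qquad(i=1,\dots,4).\tag{3.5}
$$
By the Cauchy–Schwarz inequality, the right-hand sides are at most $c|p|/m$ in modulus.

The four evaluations are independent on forms of degree $2m-2\ge4$, so their Gram matrix is invertible. As $m\to\infty$ it tends to a block-diagonal matrix with two $2\times2$ blocks $\big((1-z_i\bar z_j)^{-1}\big)$. This limit is also invertible. Hence the solution of (3.5) of least norm satisfies $|u|\le c|p|/m$, uniformly in $m$.

The norm of $J$ is then at most $cm|u|\le c|p|$. Since $|q|$ is bounded below on the unit circle, $\tilde w=(\tilde p-J)/q$ has norm at most $c|p|$. ∎

We always choose the solution with $|u|$ least. This choice has two further properties.

- *Rationality.* Equation (3.4) is a linear system over $\mathbb K(\mathrm i)$, a field closed under conjugation. So $p\mapsto(u,w)$ is a linear map defined over this field.
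- *Symmetry.* By uniqueness, the map commutes with every linear or antilinear automorphism of $\mathcal A$ that fixes $L$ and $C$ and permutes the monomials of each degree up to sign. Complex conjugation is one such automorphism.

**Lemma 3.** *Assume* (H), *and take $K$ large enough. Every $p\in\mathcal A^+$ can be written as*
$$
p=[L,u]+wL+s,\qquad u,w\in\mathcal A^+,\quad s\in\mathcal Q,
$$
*with $\deg u,\deg w<\deg p$ and $\|u\|_*+\|w\|_*+\|s\|\le A\|p\|$. The decomposition is linear in $p$ and has the two properties above.*

*Proof.* For $p\in\mathcal A_m$ with $m\ge3$, Lemma 2 gives
$$
\|u\|\le\frac{c\|p\|}{Km^2},\qquad\|w\|\le\frac{c\|p\|}{K^2m^2}.
$$
The remainder $p-[L,u]-wL$ has degree less than $m$. In the notation of (3.2), it involves only the components $i\ge2$ of $Lu$ and $uL$, and the components $i\ge1$ of $wL$. Its norm is therefore at most
$$
cm^2\|u\|+cKm^2\|w\|\le c\|p\|/K.
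$$
Fix $K$ so that this is at most $\|p\|/2$ and (3.3) holds.

For general $p$, move the components of degrees one and two into $s$, and apply this step to all the others. The remainder lies in $\mathcal A^+$, has lower degree, and has at most half the norm. Repeat, and sum the geometric series. ∎

### 3.3 The iteration

We look for series
$$
U=1+\sum_{n\ge1}\varepsilon^nU_n,\qquad W=1+\sum_{n\ge1}\varepsilon^nW_n,\qquad\Lambda=L+\sum_{n\ge1}\varepsilon^n\Lambda_n,
$$
with $U_n,W_n\in\mathcal A^+$ and $\Lambda_n\in\mathcal Q$, such that
$$
\boxed{\;PU=W\Lambda.\;}\tag{3.6}
$$
With $U_0=1$, the equation at order $n$ is $LU_n-W_nL+p_n=\Lambda_n$, where
$$
p_n=\sum_{k=1}^nP_kU_{n-k}-\sum_{k=1}^{n-1}W_{n-k}\Lambda_k .
$$
Apply Lemma 3 to $p_n$, and take $U_n=-u$, $W_n=w-u$ and $\Lambda_n=s$.

By induction, $\deg p_n\le2n+1$ and $\deg U_n,\deg W_n\le2n$. The element $P_k$ is real, and it is affine over $\mathbb K$ in the moments of orders $3,\dots,k+2$. By rationality and symmetry, $\Lambda_n$ is real and has the polynomial form stated in Theorem 1(a).

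It remains to bound the coefficients. The element $P_k$ is a combination of words of length at most $k+2$ in the $X_i$. The sum of the moduli of its coefficients is at most the coefficient of $\varepsilon^{k+2}$ in $\mathbb E\exp\sum_i(\varepsilon|\xi_i|+\varepsilon^2|\mu_i|)$. This function is analytic near $0$, so the sum is at most $A^k$.

By (3.1), applying such a word to a component of degree $m\le2(n-k)$ multiplies its norm by at most
$$
A^k(m+1)(m+2)\cdots(m+k+2)\le2A^k(m+1)^2(3n)^k.
$$
Hence $\|P_kU_{n-k}\|\le(An)^k\|U_{n-k}\|_*$. Put $x_0=1$ and $x_n=\|U_n\|_*+\|W_n\|_*+\|\Lambda_n\|$. Lemma 3 gives
$$
x_n\le A\sum_{k=1}^n(An)^kx_{n-k}+A\sum_{k=1}^{n-1}x_kx_{n-k}.
$$
For $1\le n\le N$, the numbers $x_n/(AN)^n$ are thus bounded by the Taylor coefficients of the solution $y(s)=O(s)$ of
$$
y=A\,\frac{s(1+y)}{1-s}+Ay^2 .
$$
This solution does not depend on $N$, and it is analytic at $0$ by the implicit function theorem. Taking $N=n$ and enlarging $A$, we get
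$$
x_n\le(An)^n.\tag{3.7}
$$
This proves Theorem 1(a).

## 4 The error of the renormalised formula

Let $U^{N},W^{N},\Lambda^{N}$ be the three series truncated after order $N$. By (3.7), there is a constant $B$ such that the following holds on the complex disc $|\varepsilon|\le1/(BN)$:

- $\|U^N\|_*\le2$ and $\|W^N\|_*\le2$;
- $\Lambda^N$ lies in a fixed small neighbourhood of $L$, where Lemma 1 and (3.3) apply.

In particular, if $B$ is large, $\Omega_N$ is holomorphic and bounded by $1$ on this disc.

For a multi-index $j$, write $X^j=X_d^{j_d}\cdots X_1^{j_1}$. The exponential moment and (3.1) give, for $1\le l\le N+3$,
$$
\sum_{|j|=l}\frac{\mathbb E|t^j|}{j!}=\frac{\mathbb E(\sum_i|t_i|)^l}{l!}\le(A|\varepsilon|)^l,\qquad\max_{|j|=l}\|X^jU^N\|\le(AN)^l.\tag{4.1}
$$
Consider the following polynomials in $\varepsilon$, with values in $\mathcal A^+$:
$$
S=\sum_{1\le|j|\le N+2}\frac{\mathbb E\,t^j}{j!}X^j,\qquad R=SU^N-\varepsilon^2W^N\Lambda^N.
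$$
After enlarging $B$, (4.1) shows that $\|R\|\le A$ on the disc, uniformly in $N$. By (2.1) and (3.6), $R$ is divisible by $\varepsilon^{N+3}$. The Schwarz lemma gives
$$
\|R\|\le A\,(BN|\varepsilon|)^{N+3}.\tag{4.2}
$$

Now take $\varepsilon$ real and non-negative. Put $\Phi=\Phi_{\Lambda^N}$ and $\Psi=U^N\Phi$. Expand $\Psi(Mv)$ in $t_1$ to order $N+2$. Then expand the coefficient of $t_1^{j_1}$ in $t_2$ to order $N+2-j_1$, and so on. Taylor's formula gives, for every real $t$,
$$
\bigg|\Psi(Mv)-\sum_{|j|\le N+2}\frac{t^j}{j!}(X^j\Psi)(v)\bigg|\le\sum_{|j|=N+3}\frac{|t^j|}{j!}\sup|X^j\Psi|.
$$
By (3.3) and (4.1), the right-hand side has expectation at most $(AN\varepsilon)^{N+3}$.

Since $W^N$ fixes constants, $S\Psi=\Omega_N(\varepsilon)+R\Phi$. Using (3.3) and (4.2), and enlarging $A$, we obtain
$$
\sup_v\big|\mathbb E\,\Psi(Mv)-\Psi(v)-\Omega_N(\varepsilon)\big|\le(AN\varepsilon)^{N+3}.
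$$
Apply this at $v,\Pi_1v,\dots,\Pi_{n-1}v$, take expectations, and add. The sum telescopes. As $\Psi-\ell$ is bounded, dividing by $n$ and using (1.3) gives (1.4). This completes the proof of Theorem 1.

By (2.3) and (3.6), the asymptotic expansion of $\Omega$ is $\varepsilon^2\widehat\omega(P)$.

## 5 The lower bound

### 5.1 A series whose terms have one sign

For admissible $L$, define $m_n(L)$ by
$$
\widehat\omega(L+\eta h^4)=\sum_{n\ge0}m_n(L)\,\eta^n .
$$
We claim that
$$
-m_n(L_3)\ge(n^2/216)^n\qquad(n\ge1).\tag{5.1}
$$
Write $c_k=\sum_nc_k^{(n)}\eta^n$ in (2.4), with $b=3$. Then
$$
12k\,c_k^{(n)}=(2k-1)c_{k-1}^{(n)}+(2k+1)c_{k+1}^{(n)}+8k^3c_k^{(n-1)}\qquad(k\ge1).
$$
Here $c^{(-1)}=0$, $c_0^{(0)}=1$, and $c_0^{(n)}=0$ for $n\ge1$. Each sequence $c^{(n)}$ is real by uniqueness. It tends to zero because it comes from a function in $\mathcal O$.

Suppose $c^{(n-1)}\ge0$. A negative minimum of $c^{(n)}$ at $k$ would give $12k\,c_k^{(n)}\ge4k\,c_k^{(n)}$, which is impossible. By induction, all the $c_k^{(n)}$ are non-negative. We may therefore drop terms from the recurrence:
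$$
c_k^{(n)}\ge\tfrac1{12}\,c_{k\pm1}^{(n)},\qquad c_k^{(n)}\ge\tfrac23k^2\,c_k^{(n-1)}.
$$
These inequalities give, in turn,
$$
c_n^{(0)}\ge12^{-n},\qquad c_n^{(n)}\ge(\tfrac23n^2)^n\,12^{-n},\qquad c_1^{(n)}\ge(\tfrac23n^2)^n\,12^{-2n}.
$$
Since $m_n(L_3)=-c_1^{(n)}$, this proves (5.1).

### 5.2 Factorial growth of the coefficients

In each family of Theorem 2, the series $P$ is affine in $\tau$. Since $X_1^4=16h^4$, it has the form
$$
P=P|_{\tau=0}+\tau\big(\lambda\varepsilon^2h^4+O(\varepsilon^3)\big),\qquad\lambda\in\mathbb R\setminus\{0\}.
$$
Set $\eta=\tau\varepsilon^2$. Then $P$ is a formal power series in $(\varepsilon,\eta)$, and it equals $L+\lambda\eta h^4$ at $\varepsilon=0$. By Sec. 2.3, $\gamma_{2n+2}$ is therefore a polynomial in $\tau$ of the form
$$
\gamma_{2n+2}(\tau)=\lambda^n\operatorname{Re}m_n(L)\,\tau^n+\text{terms of lower degree}.\tag{5.2}
$$
For the family (1.6) we have $\lambda=2$ and $L=L_3/2$. The leading coefficient is then $2^{2n-1}m_n(L_3)$.

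Pólya's inequality says that a monic polynomial of degree $n$ has modulus at most $s^n$ on a set of real points of length at most $4s$; see [11, §§5.2–5.3]. Take $s=\delta/4$ and use (5.1). We obtain $\beta=\beta(\delta)>0$ such that, for each even $k\ge4$,
$$
|\gamma_k(\tau)|\ge(\beta k)^k\tag{5.3}
$$
outside a set of $\tau$ of measure at most $\delta$.

### 5.3 From one large coefficient to all analytic formulae

**Lemma 4.** *Assume* (H), *and let $\beta>0$. There are $B$ and $k_0$, depending only on $\beta$ and the constant $A$ of Theorem 1, with the following property. If $k\ge k_0$, $|\gamma_k|\ge(\beta k)^k$ and $2\le\beta k\varepsilon\le3$, then $\mathcal E(\varepsilon)\ge\exp(-B/\varepsilon)$.*

*Proof.* Let $c=1/(3A)$ and $r=\sigma\varepsilon$, where $\sigma\in(0,1)$ will be chosen small. The function $F_r$ of (1.5) is bounded by $1$ on $|s|<2r$, and it is within $\exp(-c/r)$ of $\gamma$ on $[0,r]$. If $\sigma\le c\beta/3$, then $k\le c/r$, so the $k$th Taylor coefficient of $F_r$ is $\gamma_k$.

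Suppose that $F(s)=\sum_j\alpha_js^j$ is bounded by $1$ on $|s|<2\varepsilon$ and is within $\exp(-c/r)$ of $\gamma$ on $[0,\varepsilon]$. Then $|F-F_r|$ is at most $2$ on $|s|<2r$, and at most $2\exp(-c/r)$ on $[0,r]$. The two-constants theorem [11, §4.3], applied to the slit disc, gives
$$
|F-F_r|\le2\exp(-\theta c/r)\qquad(|s|\le r),
$$
where $\theta>0$ is an absolute constant. By Cauchy's inequality,
$$
|\alpha_k-\gamma_k|\,\varepsilon^k\le2\sigma^{-k}\exp\Big(-\frac{\theta c}{\sigma\varepsilon}\Big)\le2\exp\Big[\frac1\varepsilon\Big(\frac3\beta\ln\frac1\sigma-\frac{\theta c}\sigma\Big)\Big].
$$
Choose $\sigma$ so small that the exponent is negative. Since $|\alpha_k|\varepsilon^k\le1$, we get $|\gamma_k|\varepsilon^k\le3$. But $|\gamma_k|\varepsilon^k\ge(\beta k\varepsilon)^k\ge2^k$, a contradiction. The lemma follows with $B=c/\sigma$. ∎

The constant $A$ is uniform in $\tau$. For each small $\varepsilon$ there is an even $k$ with $2\le\beta k\varepsilon\le3$. So (5.3) and Lemma 4 prove Theorem 2(a).

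By Fatou's lemma, the set of $\tau$ for which (5.3) fails for all large even $k$ has measure at most $\delta$. For every other $\tau$, Lemma 4 applies along a sequence $\varepsilon=2/(\beta k)$. Since $\delta$ is arbitrary, Theorem 2(b) follows.

### 5.4 General means and covariances

Hypothesis (H) holds for almost every $D$, since the discriminant of $Q$ is a non-zero polynomial in $D$. To prove Theorem 2(c), it suffices to show that
$$
\limsup_n\ n^{-2}\,|\operatorname{Re}m_n(L)|^{1/n}>0\tag{5.4}
$$
for almost every admissible $L$. Given (5.2), the preceding argument then applies along a subsequence of $n$.

By Lemma 1, the $m_n$ extend holomorphically to a common complex neighbourhood of the admissible cone. They are determined by
$$
\Lambda\varphi_j-m_j=-h^4\varphi_{j-1},\qquad\varphi_0=\Phi_\Lambda-\ell .
$$
Fix $n$. For $1\le r$ and $r'=r+(\rho-1)/n\le\rho$, Lemma 1 gives
$$
\|h^2\varphi_j\|_r+|m_j|\le A\|h^4\varphi_{j-1}\|_r\le A'n^2\|h^2\varphi_{j-1}\|_{r'}.
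$$
After $n$ steps we obtain $|m_n(\Lambda)|\le(An)^{2n}$, locally uniformly in $\Lambda$. The functions
$$
u_n(\Lambda)=\frac1n\ln\frac{\big|m_n(\Lambda)+\overline{m_n(\bar\Lambda)}\big|}{2n^{2n}}
$$
are therefore locally bounded above, uniformly in $n$. They are subharmonic on complex lines, and $u_n(L_3)\ge-\ln216$ by (5.1).

Suppose that (5.4) fails on a set of positive measure, so that $u_n\to-\infty$ there. Use polar coordinates about $L_3$ and Egorov's theorem. The convergence is then uniform on a compact set of positive length, contained in an admissible segment issuing from $L_3$ and not containing $L_3$.

In a thin complex neighbourhood of that segment, this compact set has positive harmonic measure as seen from $L_3$. The two-constants theorem gives $u_n(L_3)\to-\infty$, a contradiction. This completes the proof of Theorem 2.

## 6 Two particular cases

### 6.1 The band centre of the Anderson model

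Consider the equation $\psi_{n+1}+\psi_{n-1}+\varepsilon V_n\psi_n=0$, where the $V_n$ are independent copies of a variable $V$ of unit variance. The anomaly at this energy was found by Kappus and Wegner [12]. The leading term of the Lyapunov exponent is $G\varepsilon^2$ [13], where
$$
G=\frac{\Gamma(3/4)^2}{\Gamma(1/4)^2}=0.11423\ldots
$$
No other transcendental constant occurs at any order.

**Corollary.** *Let $V$ be symmetric, with unit variance and an exponential moment. Every coefficient of the weak-disorder expansion of $\gamma$ is a polynomial over $\mathbb Q$ in $G$ and the moments of $V$. With $\kappa=\mathbb EV^4-3$,*
$$
\boxed{\;\gamma=G\varepsilon^2-\frac{1+144\,G^2}{288}\,\kappa\,\varepsilon^4+O(\varepsilon^6).\;}\tag{6.1}
$$

*Proof.* Up to sign, the product of two transfer matrices is
$$
\begin{pmatrix}1&-\varepsilon V_2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\varepsilon V_1&1\end{pmatrix}.
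$$
This has the form (1.1), and its Lyapunov exponent is $2\gamma$. Let $x=v_1\partial_{v_2}$ and $y=v_2\partial_{v_1}$, so that $x+y=-\mathrm i(e+f)$ and $x-y=-2\mathrm ih$.

Put $\chi(s)=\mathbb E\cosh(sV)$ and $\vartheta=2(\chi-1)/(\chi+1)=s^2/2+\kappa s^4/24+\cdots$. Then
$$
\varepsilon^2P=\chi(\varepsilon x)\chi(\varepsilon y)-1=\frac{\chi(\varepsilon x)+1}2\,\big[\vartheta(\varepsilon x)+\vartheta(\varepsilon y)\big]\,\frac{\chi(\varepsilon y)+1}2 .
$$
By (2.3), we may replace $P$ by $P'=\varepsilon^{-2}[\vartheta(\varepsilon x)+\vartheta(\varepsilon y)]$. Its leading term is
$$
L=\tfrac12(x^2+y^2)=\tfrac14(C-e^2-f^2-6h^2),
$$
which satisfies (H).

The series $P'$ is even in $\varepsilon$. It is fixed by the automorphisms $(e,f,h)\mapsto(-e,-f,h)$ and $(e,f,h)\mapsto(f,e,-h)$. By the symmetry in Lemma 3, the recursion of Sec. 3.3 applied to $P'$ gives a normal form with the same invariance:
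$$
\Lambda=a_0C-a_1(e^2+f^2)-2a_2h^2.
$$
The $a_i$ are series in $\varepsilon^2$ with constant terms $\frac14,\frac14,\frac34$. Their coefficients are rational polynomials in the moments.

By (2.5) and the values of $\mathbf E$ and $\mathbf K$ at modulus $1/\sqrt2$, we have $g(3)=1-8G$. The Riccati equation in (2.5) makes every derivative of $g$ at $3$ a rational polynomial in $G$. The first assertion now follows from (2.6).

To find the fourth-order term, write $\equiv$ for equality modulo $L\mathcal A^++\mathcal A^+L$. By (2.3), elements of this space have no first-order effect on $\widehat\omega$. Let $Y=[x,y]=f-e$. From $[Y,x]=2x$ and $4xy=2C-Y^2+2Y$ we get
$$
16x^2y^2=Y(Y-2)^2(Y-4)-16C,
$$
$$
[x^2+y^2,\,x^2Y]=4x^2y^2-4x^4+Y^4+2Y^2 .
$$
The same identities hold after the substitution $(x,y,Y)\mapsto(y,x,-Y)$. Also $x^4\equiv-x^2y^2$ and $y^4\equiv-y^2x^2$. So $Z=x^4+y^4$ satisfies
$$
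-8Z\equiv Y^4+20Y^2-16C,\qquad4Z\equiv Y^4+2Y^2 .
$$
Subtracting gives $Z\equiv\frac43C-\frac32Y^2$.

Since $Y^2=e^2+f^2-2h^2+C$, equations (2.5) and (2.6) give
$$
\frac{\mathrm d}{\mathrm ds}\,\omega(L+sY^2)\Big|_{s=0}=1+g(3)-4g'(3)=1+16G^2 .
$$
Hence $2\gamma=2G\varepsilon^2+\frac\kappa{24}\big[\frac43-\frac32(1+16G^2)\big]\varepsilon^4+O(\varepsilon^6)$, which is (6.1). ∎

### 6.2 An example with double zeros

Hypothesis (H) cannot simply be omitted from Theorem 1. With $X_1,X_2$ as in (1.2) and independent fair signs $\xi_1,\xi_2$, let
$$
M=\exp(\varepsilon\xi_1X_1)\exp(\varepsilon\xi_2X_2)\exp(-\varepsilon\xi_1X_1).
$$
This has the form (1.1), with $Q=4v_1^2v_2^2$. We show that
$$
\gamma(\varepsilon)=(1+o(1))\,\frac{\varepsilon^2}{\ln(1/\varepsilon)},\tag{6.2}
$$
so that $\gamma$ has no expansion in powers of $\varepsilon$.

Put $\delta=\tan2\varepsilon$, $Y=f-e$ and $Y'=-\mathrm i(e+f)$. The matrix $M$ is the flow of $Y+\xi_1\delta Y'$ for time $\xi_2\varepsilon\cos2\varepsilon$. With $\theta=2\arg\zeta$,
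$$
Y\ln|v|=\cos\theta,\quad Y\theta=-2\sin\theta,\quad Y'\ln|v|=\sin\theta,\quad Y'\theta=2\cos\theta .
$$
Let $s=(\sin^2\theta+\delta^2\cos^2\theta)^{1/2}$. For $\Psi=\ln|v|+\varphi(\theta)$ we find
$$
(Y^2+\delta^2Y'^2)\Psi=2s^2+4s(s\varphi')'.
$$
This equals the constant $\lambda=2\int_0^\pi s\,\mathrm d\theta\big/\int_0^\pi s^{-1}\mathrm d\theta$ if we take
$$
s\varphi'=I(\theta):=\int_0^\theta\frac{\lambda-2s^2}{4s}\,\mathrm d\theta'.
$$
The function $I$ is odd and periodic, so $\varphi$ is periodic.

The six functions $I$, $s$, $\sin\theta$, $\cos\theta$, $s^{-1}\sin\theta$ and $\delta s^{-1}\cos\theta$ are bounded uniformly in $\delta\in(0,1]$. The operator $s\partial_\theta$ maps each of them to a polynomial in the six, with bounded coefficients. The same is therefore true of $Y$ and $\delta Y'$. Since $(Y\pm\delta Y')\Psi$ is such a polynomial, $(Y\pm\delta Y')^4\Psi$ is bounded uniformly in $\delta$.

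Taylor's formula, averaging over the signs, and telescoping now give
$$
\gamma=\tfrac12\lambda\,\varepsilon^2\cos^22\varepsilon+O(\varepsilon^4).
$$
Finally, $\lambda/2=\mathbf E/\mathbf K$ at squared modulus $1-\delta^2$. This is asymptotic to $1/\ln(1/\delta)$, which proves (6.2).

## 7 Summary

When the disorder has an exponential moment and $Q$ has four distinct zeros, the scaling function of [1] governs the whole expansion of the characteristic exponent. The higher moments renormalise its nine arguments by rational operations, and the resulting formula is accurate to $\exp(-c/\varepsilon)$. The family (1.6) shows that, apart from the constant in the exponent, no bounded analytic formula in the sense of Sec. 1.4 does better in general.

Three points remain open. We have not matched the constants $B$ and $c$. Our argument gives divergence for almost every $\tau$, without singling out a particular value. Finally, Theorem 1 does not cover the Airy, Bessel and Whittaker cases of [1], and Sec. 6.2 shows that an extension to multiple zeros needs a further hypothesis.
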